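# Rolling Forecasts with Many Stationary Predictors: The Minimax Cost of Ignoring Time Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies one-step forecasts from a linear regression with a constant coefficient vector of bounded norm, i.i.d. Gaussian errors, and arbitrarily many strictly exogenous predictors. The predictor vector is bounded and strictly stationary, and no mixing rate is imposed. Ridge, Landweber Fridman, principal components and Partial Least Squares, tuned by generalized or leave-one-out cross-validation, are *order-blind*: shuffling the estimation sample does not change the forecast. We determine the minimax rate of the whole class of order-blind forecasts for a window of given length $T$. When the covariance matrix is only known to have bounded trace, the best worst-case excess mean squared forecast error is of order $(\log T)^{-2}$, and it is attained by averaging Ridge forecasts over penalties. Forecasts that use the order of the observations attain $T^{-1/2}$. When the $j$-th eigenvalue is at most $j^{-b}$ with $b>1$, the two rates are $T^{-(b-1)/b}$ and $T^{-b/(b+1)}$. Thus, under stationarity alone, a minimax forecast must use the dates of the observations, although no parameter ever changes.

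**Keywords:** Forecasting, rolling windows, regularization, ill-posed models, forecast combination, minimax rates.

**J.E.L. Codes:** C22, C53, C55.

## 1 Introduction

We consider a forecaster who observes $T$ dates of a target $y_t$ and a large vector of predictors $x_t$, and who does not know whether a few factors summarize the predictors. Carrasco and Rossi (2016) study four methods for this problem: Ridge, Landweber Fridman (LF), principal components (PC) and Partial Least Squares (PLS). They represent a failure of the factor structure by an ill-posed model, in which the eigenvalues of the covariance matrix decline gradually. Their rates for that model assume independent or weakly dependent predictors. Their application uses a rolling window of 40 quarters, which is short relative to the persistence of many macroeconomic series.

We ask what can be guaranteed out of sample when the predictors are stationary but their memory may be as long as the window. The answer depends on a feature that the four methods share with Lasso, Bayesian model averaging and most machine learning procedures. They all treat the window as an unordered collection of pairs $(x_t,y_t)$. We call such methods order-blind. With constant parameters this looks harmless, because the likelihood of the coefficients is itself order-blind.

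Our main result is the exact minimax rate of order-blind forecasts, for bounded predictors, bounded coefficients and exogenous Gaussian errors. If the covariance matrix is only known to have bounded trace, the rate is $(\log T)^{-2}$, while the unrestricted minimax rate is $T^{-1/2}$. To guarantee an excess mean squared error $\epsilon$, an order-blind method therefore needs a window whose length is exponential in $\epsilon^{-1/2}$. A length of order $\epsilon^{-2}$ suffices for a method that uses the dates. If the eigenvalues are bounded by $j^{-b}$ with $b>1$, the two rates are $T^{-(b-1)/b}$ and $T^{-b/(b+1)}$.

The lower bounds cover every order-blind rule, linear or not, including any order-blind choice of tuning parameters. They are worst-case statements, and the least favorable process depends on $T$. In the bounded trace case we also construct, for any given order-blind method, a single mixing process with infinitely many predictors on which the method is slow for infinitely many $T$.

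Our paper is related to three lines of work. The first derives rates for regularized regressions. Stock and Watson (2002) and De Mol, Giannone and Reichlin (2008) treat factor models. Caponnetto and De Vito (2007) and Babii, Carrasco and Tsafack (2024) treat ill-posed models with independent data. For independent data under distributional assumptions, Wu et al. (2025) show that gradient descent dominates Ridge up to constants, and Kim et al. (2026) show that PC dominates all monotone spectral filters. These papers evaluate or rank order-blind methods, whereas we find a limit common to all of them. Ziemann and Tu (2022) obtain independent-data rates for least squares under dependence, but after a burn-in period and with the error measured on an independent trajectory. We measure it at the next date of the same trajectory.

The second line selects or combines estimation windows: see Pesaran and Timmermann (2007), Pesaran and Pick (2011), Inoue, Jin and Rossi (2017) and Djogbenou (2026). There, recent and old observations are treated differently because parameters change. We show that treating them differently is necessary for minimax optimality even when parameters are constant.

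The third line is sequential prediction. The attainability of $T^{-b/(b+1)}$ follows from the arguments of Vovk (2001) and Azoury and Warmuth (2001), combined with averaging over window lengths as in Han, Jana and Wu (2021). We include it as a benchmark and claim no novelty for it.

Our lower bound was suggested by Steklov's problem. Orthonormal polynomials for a weight bounded away from zero are bounded on average over the degree, yet can be large at a prescribed degree (Rakhmanov, 1979; Aptekarev, Denisov and Tulyakov, 2016). This phenomenon concerns Ridge with a Toeplitz Gram matrix. We do not use those results. To reach all order-blind methods, we construct stationary predictors for which the direction of time cannot be recovered from the unordered window.

Section 2 describes the forecasting methods. Section 3 gives the rates of convergence. Section 4 considers a single mixing process, and Section 5 concludes. All proofs are in the Appendix.

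## 2 Forecasting Methods

The data follow
$$y_t=x_t'\delta+\varepsilon_t,\qquad t\in\mathbb Z,$$
where $x_t$ and $\delta$ belong to $\mathbb R^N$. A forecast is a measurable function
$$f=f\big((x_1,y_1),\dots,(x_T,y_T);\,x_{T+1}\big),$$
defined for each $N$. Its risk under a data generating process $P$ is
$$\mathcal R_T(f,P)=E\,(f-x_{T+1}'\delta)^2 .\tag{1}$$
Under Assumption 1 below, the mean squared forecast error is $\sigma^2+\mathcal R_T(f,P)$. By stationarity, this is the mean squared error at every date of a rolling scheme with window length $T$.

**Definition.** A forecast is *order-blind* if it is unchanged by every permutation of the pairs $(x_1,y_1),\dots,(x_T,y_T)$. It is *reversible* if it is unchanged when these pairs are listed backwards.

Every order-blind forecast is reversible. In both cases the dependence on $x_{T+1}$ is unrestricted. We now describe the methods of interest, writing $X=(x_1,\dots,x_T)'$ and $y=(y_1,\dots,y_T)'$.

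1) **Regularized regressions**

Ridge, LF, PC and PLS produce forecasts of the form
$$f=x_{T+1}'\,g(X'X)\,X'y .\tag{2}$$
For Ridge, $g(s)=1/(s+a)$, where $a$ equals $T\alpha$ in the notation of Carrasco and Rossi (2016). For PLS, $g$ is a polynomial determined by $X'X$ and $X'y$. These forecasts are order-blind when tuned by generalized or leave-one-out cross-validation, Mallows' criterion, AIC, BIC or the criteria of Bai and Ng (2002). They remain so if the data are standardized, or if $x_{T+1}$ is used to extract the factors.

2) **Other order-blind and reversible methods**

For a given vector of regressors, Lasso and equal-weight combinations of least squares regressions are order-blind. So is every posterior mean under a prior on $(\delta,\sigma)$ that is independent of the law of the predictors. Randomized methods whose distribution does not depend on the order are covered too, since averaging over the randomization does not increase (1). Symmetric tapers and $h$-block cross-validation give reversible forecasts.

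Methods that discount old data, validate on the latest observations, or build new lags from the ordered sample are in general not reversible.

3) **Penalty-Averaged Ridge (PAR)**

Let $\hat y_m(a)$ be the Ridge forecast with penalty $a$ computed from the last $m$ observations, with $\hat y_0(a)=0$. Define
$$f^{PAR}=\frac1{\log T}\int_1^T\hat y_T(a)\,\frac{da}{a}.\tag{3}$$
This is an equal-weight combination over a logarithmic scale of penalties. It is order-blind and has no tuning parameter.

4) **Window-Averaged Ridge (WAR)**

Define
$$f^{WAR}=\frac1T\sum_{m=0}^{T-1}\hat y_m(a).\tag{4}$$
Recent observations enter more terms than old ones, so this forecast is not reversible.

## 3 Rates of Convergence

**Assumption 1.** The process $(x_t)$ is strictly stationary, with $E x_t=0$ and $\|x_t\|\le1$. Moreover $\|\delta\|\le1$, and the $\varepsilon_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$, independent of $(x_t)$.

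**Assumption 2.** For some $b\ge1$, the eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of $\Sigma=E x_tx_t'$ satisfy $\lambda_j\le j^{-b}$.

Let $\mathcal P_b$ be the set of processes satisfying both assumptions, with $\sigma$ fixed and $N$ arbitrary. Throughout, $T\ge2$. The constant $C$ and the constants implicit in $\asymp$ depend only on $b$ and $\sigma$.

**Remarks.** Assumption 1 implies $\operatorname{tr}\Sigma\le1$, hence $\lambda_j\le1/j$. So $\mathcal P_1$ imposes nothing on the eigenvalues beyond a bounded trace, as in the ill-posed model of Carrasco and Rossi (2016). A panel of uniformly bounded series satisfies $\|x_t\|\le1$ after division by a multiple of $\sqrt N$. The essential difference from their assumptions is that there is no mixing condition. Our upper bounds on the risk use only the first two conditional moments of the errors.

### 3.1 Benchmarks

**Proposition 1.** *Let $b\ge1$ and $a=T^{1/(b+1)}$.*

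*(i) For every $P\in\mathcal P_b$, the Ridge estimator $\hat\delta$ satisfies $T^{-1}E\|X\hat\delta-X\delta\|^2\le CT^{-b/(b+1)}$.*

*(ii) For every $P\in\mathcal P_b$,*
$$\mathcal R_T(f^{WAR},P)\le\frac1T\sum_{m=0}^{T-1}\mathcal R_T(\hat y_m(a),P)\le CT^{-b/(b+1)} .$$

*(iii) Every forecast has risk at least $C^{-1}T^{-b/(b+1)}$ for some $P\in\mathcal P_b$ with i.i.d. observations.*

Serial dependence therefore does not worsen the in-sample bound for Ridge, nor the unrestricted minimax rate. With i.i.d. data the order is also useless, since averaging a forecast over all permutations of the sample cannot increase its risk. The next results show that dependence and order-blindness together are costly.

### 3.2 Ill-posed Model with Bounded Trace

**Theorem 2.** *(i) Every reversible forecast $f$, and in particular every order-blind forecast, satisfies*
$$\sup_{P\in\mathcal P_1}\mathcal R_T(f,P)\ge\frac{3}{32\,\big(2+\log(T+1)\big)^2}.$$

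*(ii) For every $P\in\mathcal P_1$,*
$$\mathcal R_T(f^{PAR},P)\le\frac{88+\sigma^2}{(\log T)^2}.$$

*Consequently,*
$$\inf_{f\ \text{order-blind}}\ \sup_{P\in\mathcal P_1}\mathcal R_T(f,P)\asymp\frac1{(\log T)^2},\qquad \inf_{f}\ \sup_{P\in\mathcal P_1}\mathcal R_T(f,P)\asymp\frac1{\sqrt T}.$$

**Remarks.**

1. The lower bound holds even if $\sigma=0$. It does not come from fitting noise.

2. The mechanism is as follows. In a fixed fraction of the windows, and up to random signs, the predictors satisfy $x_s'x_t=\gamma(s-t)$ and $x_t'\delta=c$, where
$$\gamma(k)=-\gamma(T+1-k),\qquad k=1,\dots,T.$$
Then $x_{T+1}$ continues the sample read forwards exactly as $-x_{T+1}$ continues the sample read backwards. The first reading calls for the forecast $c$ and the second for $-c$. A reversible rule cannot tell which is right. The construction allows $c$ to be of order $1/\log T$.

3. In such a window with $\sigma=0$, every forecast of the form (2) is exactly zero, whatever the tuning. Indeed, (2) equals $(Xx_{T+1})'g(XX')y$. Once the signs are removed, $y$ is symmetric under reversal, $XX'$ commutes with reversal, and $Xx_{T+1}$ is antisymmetric.

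4. Part (ii) rests on a deterministic inequality, Lemma 7. It bounds the average squared bias of PAR over $T$ consecutive rolling forecasts for any sequence of predictors of norm at most one, stationary or not.

### 3.3 Ill-posed Model with Polynomially Declining Eigenvalues

**Theorem 3.** *For $b>1$,*
$$\inf_{f\ \text{order-blind}}\ \sup_{P\in\mathcal P_b}\mathcal R_T(f,P)\asymp T^{-(b-1)/b},\qquad \inf_{f}\ \sup_{P\in\mathcal P_b}\mathcal R_T(f,P)\asymp T^{-b/(b+1)}.$$
*The first rate is attained by Ridge with $a=1$.*

The same arguments give a result for a prescribed number of predictors.

**Corollary 4.** *Let $\mathcal P_{1,N}$ consist of the processes in $\mathcal P_1$ with $N$ predictors. Then*
$$\frac1C\min\Big\{\frac NT,\frac1{(\log T)^2}\Big\}\le\inf_{f\ \text{order-blind}}\ \sup_{P\in\mathcal P_{1,N}}\mathcal R_T(f,P)\le C\min\Big\{\frac NT\log\Big(1+\frac TN\Big),\frac1{(\log T)^2}\Big\}.$$

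**Remarks.**

1. The lower bounds in Theorem 3 and Corollary 4 are proved for order-blind forecasts, not for all reversible ones.

2. Suppose $\sqrt T\ll N\le T/(\log T)^2$. In the worst case, no order-blind method improves on $N/T$, the usual order of the error of least squares without dimension reduction. WAR still attains $T^{-1/2}$.

3. A source condition does not help. In the processes used for the order-blind lower bounds of Theorems 2 and 3, $\Sigma$ is nonsingular and $\delta$ is its first eigenvector, with eigenvalue at least $3/4$. The source condition of Carrasco and Rossi (2016) thus holds for every exponent.

4. Those processes are serially uncorrelated and $4T$-dependent. Each of them is mixing, but not uniformly in $T$. There is therefore no conflict with rates derived under a uniform mixing condition.

5. Slowly declining eigenvalues matter. If $\Sigma$ has rank $k$, inequality (9) in the Appendix shows that Ridge with $a=1$ has risk at most $Ck\log(1+T)/T$.

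6. The results concern a prescribed window length, as in the rolling scheme. By Proposition 1(ii), Ridge performs well on average over window lengths, as in the recursive scheme. A rolling scheme with an unfavorable length incurs the larger expected loss at every date.

**Summary of the theoretical results.** The worst-case squared errors over $\mathcal P_b$ have the following orders.

| | $b=1$ | $b>1$ |
|---|---|---|
| Ridge in sample (upper bound) | $T^{-1/2}$ | $T^{-b/(b+1)}$ |
| Best forecast | $T^{-1/2}$ | $T^{-b/(b+1)}$ |
| Best order-blind forecast | $(\log T)^{-2}$ | $T^{-(b-1)/b}$ |

## 4 Does the Loss Occur for a Single Mixing Process?

So far the least favorable process has changed with $T$. We now fix one process and let $T$ grow. To accommodate a growing number of relevant predictors, let $x_t$ and $\delta$ belong to $\ell^2$, as in functional regression. Let $\beta_x(m)$ denote the $\beta$-mixing coefficients of $(x_t)$.

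**Proposition 5.** *Let $\nu\ge0$ and, for each $T$, let $f_T$ be a reversible forecast for $\ell^2$-valued predictors. There is one process $P$ satisfying Assumption 1, with $\beta_x(m)=o(m^{-\nu})$, such that*
$$\mathcal R_T(f_T,P)\ge T^{-\nu}(\log T)^{-3}\quad\text{for infinitely many }T.$$
*For the same process and every $T$, WAR with $a=\sqrt T$ has risk at most $2(1+\sigma^2)T^{-1/2}$.*

**Remark.** Taking $\nu=0$ shows that mixing without a rate guarantees no polynomial rate for any order-blind method. For every $\nu<1/2$, a polynomial gap with WAR remains along a subsequence. We do not know whether $1/2$ is the exact threshold.

## 5 Conclusions

We have determined the minimax rates of order-blind forecasts in ill-posed regressions with bounded, stationary and strictly exogenous predictors. The rate is logarithmic when only the trace is bounded, and polynomially slower than the unrestricted rate when the eigenvalues decline polynomially. No order-blind choice of regularization, prior or tuning criterion closes the gap, whereas averaging over window lengths does.

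In this setting, a good in-sample fit can coexist with poor rolling forecasts although the parameters are constant. Likewise, gains from combining windows need not indicate structural change.

The least favorable processes are specially constructed, and we make no claim about the size of the effect in a particular dataset. The minimax rates for Gaussian predictors, and for methods that know only to which of a few subperiods each observation belongs, remain to be determined.

## Appendix: Proofs

We use three standard matrix facts (see Bhatia, 1997):

- $\log\det$ is concave on positive definite matrices.
- $0\preceq V\preceq W$ implies $V^{1/2}\preceq W^{1/2}$.
- Weyl's inequality $\lambda_{i+j-1}(V+W)\le\lambda_i(V)+\lambda_j(W)$ holds for symmetric matrices.

We also use that two lists of vectors in $\mathbb R^d$ with the same Gram matrix differ by an orthogonal transformation.

For $1\le t\le T+1$, let
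$$A_t=\sum_{s=1}^{t-1}x_sx_s',\qquad V_t=\sum_{s=t-T}^{t-1}x_sx_s',\qquad W=\sum_{s=1-T}^{T}x_sx_s' .$$
Thus $A_t$ corresponds to the recursive scheme and $V_t$ to the rolling scheme. We have $A_t\preceq V_t\preceq W$ and $\operatorname{tr}W\le2T$.

For $M\succeq0$ and $a>0$, put
$$B_M=a(M+aI)^{-1},\qquad Q_M=I-B_M,\qquad G_M=M^{1/2}(M+aI)^{-1}.$$
Conditionally on the predictors, a Ridge forecast at $x$ from a sample with moment matrix $M$ has bias $-\delta'B_Mx$ and variance $\sigma^2\|G_Mx\|^2\le\sigma^2x'(M+aI)^{-1}x$.

### A.1 Benchmarks

The following lemma is standard in sequential prediction (Vovk, 2001; Azoury and Warmuth, 2001).

**Lemma 6.** *If $\|x_t\|\le1$ for all $t$ and $a\ge1$, then for every vector $u$,*
$$\sum_{t=1}^T(u'B_{A_t}x_t)^2\le2a\|u\|^2,\qquad \sum_{t=1}^Tx_t'(A_t+aI)^{-1}x_t\le2\log\det(I+A_{T+1}/a).$$

*Proof.* Let $h_t=x_t'(A_t+aI)^{-1}x_t$, so that $0\le h_t\le1$. The Sherman-Morrison formula gives
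$$u'B_{A_t}u-u'B_{A_{t+1}}u=\frac{(u'B_{A_t}x_t)^2}{a(1+h_t)}.$$
Summing over $t$ gives the first bound. The second follows from $h_t\le2\log(1+h_t)$ and $\det(A_{t+1}+aI)=(1+h_t)\det(A_t+aI)$. ∎

For $P\in\mathcal P_b$, concavity gives
$$E\log\det(I+A_{T+1}/a)\le\sum_j\log(1+T\lambda_j/a)\le C(T/a)^{1/b}.\tag{5}$$
For $b=1$, the last step uses $\sum_j\lambda_j\le1$. For $b>1$, the sum is at most $\int_0^\infty\log(1+Tv^{-b}/a)\,dv$, and a change of variable gives the bound.

We also need Le Cam's two-point bound. If $E_\pm$ denotes expectation under $\mathcal N(m_\pm,\sigma^2I)$, then for any statistic $f$ and any number $u$,
$$\tfrac12E_+(f-u)^2+\tfrac12E_-(f+u)^2\ge2u^2\,\Phi\Big(-\frac{\|m_+-m_-\|}{2\sigma}\Big),\tag{6}$$
where $\Phi$ is the standard normal distribution function. Indeed, $(f-u)^2+(f+u)^2\ge2u^2$, and the minimum of the two densities integrates to $2\Phi(-\|m_+-m_-\|/(2\sigma))$.

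**Proof of Proposition 1.** (i) Let $s_j$ be the eigenvalues of $X'X=A_{T+1}$. The total squared bias is at most $\sup_{s\ge0} sa^2/(s+a)^2\le a$. The total variance is
$$\sigma^2\sum_j\frac{s_j^2}{(s_j+a)^2}\le\sigma^2\sum_j\log(1+s_j/a).$$
Apply (5) and note that $(T/a)^{1/b}=a$.

(ii) The first inequality is Jensen's. By stationarity, $\hat y_m(a)$ has the same risk as the forecast for date $m+1$ based on dates $1,\dots,m$. By Lemma 6, the sum of these risks over $m<T$ is at most
$$2a+2\sigma^2E\log\det(I+A_{T+1}/a).\tag{7}$$
Apply (5).

(iii) Let $d=\lceil T^{1/(b+1)}\rceil$. Let $x_t$ be i.i.d., uniform on the $2d$ signed coordinate vectors of length $d^{(1-b)/2}$. Give $\delta$ independent coordinates equal to $\pm d^{-1/2}$ with equal probability. Every resulting process is in $\mathcal P_b$, and the target is $\pm d^{-b/2}$.

With probability at least $1/2$, the coordinate used by $x_{T+1}$ occurs at most $2T/d$ times in the sample. Condition on the predictors and on the other coordinates of $\delta$. Since $(2T/d)d^{-b}\le2$, inequality (6) shows that the average risk is at least $d^{-b}\Phi(-\sqrt2/\sigma)$. ∎

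### A.2 Upper Bounds for Order-Blind Forecasts

**Lemma 7.** *For any vectors $x_{1-T},\dots,x_T$ and $\delta$ of norm at most one,*
$$\sum_{t=1}^T\Big(\int_1^T\delta'B_{V_t}x_t\,\frac{da}a\Big)^2\le88\,T .$$

*Proof.* Let $(\xi_j,u_j)$ be the eigenvalues and orthonormal eigenvectors of $W$. Let $\Pi_a$ be the projection on the span of those $u_j$ with $\xi_j\le a$. Integrating eigenvalue by eigenvalue gives, for every $M\succeq0$ and every $u$,
$$\int_0^\infty\|G_Mu\|^2da\le\|u\|^2,\qquad\int_0^\infty\|W^{1/2}\Pi_au\|^2\frac{da}{a^2}\le\|u\|^2.\tag{8}$$

We drop the index $t$ from $A_t$, $V_t$ and $x_t$. The identity $B_V=B_A+B_VQ_A-Q_VB_A$ gives
$$\delta'B_Vx=I_1+I_2-I_3-I_4,$$
where
$$I_1=\delta'B_Ax,\qquad I_2=\delta'B_VQ_Ax,\qquad I_3=\delta'Q_V\Pi_aB_Ax,\qquad I_4=\delta'Q_V(I-\Pi_a)B_Ax .$$
Let $J_k\in\mathbb R^T$ be the vector whose $t$-th entry is $\int_1^TI_k\,da/a$.

*First term.* Minkowski's inequality and Lemma 6 give
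$$\|J_1\|\le\int_1^T\sqrt{2a}\,\frac{da}a\le2\sqrt{2T}.$$

*Second term.* We have $I_2=a\,\delta'(V+aI)^{-1}A^{1/2}G_Ax$. Since $A\preceq V$,
$$|I_2|\le a\,\|G_V\delta\|\,\|G_Ax\|.$$
By the Cauchy-Schwarz inequality and (8), each entry of $J_2$ is at most $1$ in absolute value. Hence $\|J_2\|\le\sqrt T$.

*Third term.* Since $Q_V=G_VV^{1/2}$ and $V\preceq W$,
$$|I_3|\le\|G_V\delta\|\,\|W^{1/2}\Pi_aB_Ax\|.$$
Now $B_Ax=x-A^{1/2}G_Ax$. Also $\|A^{1/2}\Pi_a\|\le\|W^{1/2}\Pi_a\|\le\sqrt a$, so $\|W^{1/2}\Pi_aA^{1/2}\|\le a$. Therefore
$$\frac{|I_3|}a\le\|G_V\delta\|\Big(\frac{\|W^{1/2}\Pi_ax\|}a+\|G_Ax\|\Big).$$
By the Cauchy-Schwarz inequality and (8), each entry of $J_3$ is at most $2$ in absolute value. Hence $\|J_3\|\le2\sqrt T$.

*Fourth term.* Write $Q_V=\psi(V/a)\,(V/a)^{1/4}$ with $\psi(v)=v^{3/4}/(1+v)$. Then
$$\int_0^\infty\|\psi(V/a)\delta\|^2\frac{da}a\le\int_0^\infty\frac{v^{1/2}}{(1+v)^2}\,dv=\frac\pi2 .$$
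Moreover, $V^{1/2}\preceq W^{1/2}$ gives
$$\|(V/a)^{1/4}(I-\Pi_a)B_Ax\|^2\le\sum_{j:\,\xi_j>a}(\xi_j/a)^{1/2}(u_j'B_Ax)^2 .$$
The vectors $u_j$ do not depend on $t$, so Lemma 6 applies to each of them. Using the Cauchy-Schwarz inequality in $a$ and then summing over $t$,
$$\|J_4\|^2\le\frac\pi2\int_1^T\sum_{j:\,\xi_j>a}(\xi_j/a)^{1/2}\,2a\,\frac{da}a\le2\pi\sum_j\xi_j\le4\pi T .$$

Finally, $(2\sqrt2+1+2+2\sqrt\pi)^2<88$. ∎

**Proof of Theorem 2(ii).** By stationarity, the risk equals the average risk of the rolling forecasts for dates $t=1,\dots,T$. By Lemma 7, their average squared conditional bias is at most $88/(\log T)^2$.

Since $\|G_M\|\le1/(2\sqrt a)$, the conditional standard deviation of each PAR forecast is at most
$$\frac{\sigma}{\log T}\int_1^T\frac{da}{2a^{3/2}}\le\frac\sigma{\log T}.$$
Adding the squared bias and the variance proves the claim. ∎

**Proof of the upper bounds in Theorem 3 and Corollary 4.** Take $a=1$. The conditional risk of the rolling Ridge forecast for date $t$ is at most
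$$\|B_{V_t}x_t\|^2+\sigma^2\|G_{V_t}x_t\|^2\le(1+\sigma^2)\,x_t'(V_t+I)^{-1}x_t\le(1+\sigma^2)\,x_t'(A_t+I)^{-1}x_t .$$
Averaging over $t=1,\dots,T$ and using Lemma 6 and concavity,
$$\mathcal R_T(\hat y_T(1),P)\le\frac{2(1+\sigma^2)}T\sum_j\log(1+T\lambda_j).\tag{9}$$
By (5), the sum is at most $CT^{1/b}$ on $\mathcal P_b$. By concavity, it is at most $N\log(1+T/N)$ on $\mathcal P_{1,N}$. The other upper bound in Corollary 4 is Theorem 2(ii). The unrestricted rates in Theorems 2 and 3 follow from Proposition 1. ∎

### A.3 Lower Bounds for Order-Blind Forecasts

For an integer $d\ge1$ and $j=1,\dots,d$, let
$$\omega_j=\frac{(2j-1)\pi}d,\qquad g_j=\frac1{d\sin(\omega_j/2)},\qquad j^*=\min(j,\,d+1-j).$$
Since $\sin v\ge2v/\pi$ on $[0,\pi/2]$,
$$g_j\le\frac1{2j^*-1},\qquad\sum_{j=1}^dg_j\le2+\log d.\tag{10}$$
We call $p_1,\dots,p_d$ *weights* if they are positive, satisfy $p_j=p_{d+1-j}$, and have sum at most one. Given weights, define
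$$c=\Big(\sum_{j=1}^d g_j^2/p_j\Big)^{-1/2}.\tag{11}$$
Scaling all the weights down reduces $c$ to any smaller positive value. The choice $p_j=g_j/\sum_kg_k$ gives
$$c\ge\frac1{2+\log d}.\tag{12}$$

**Lemma 8.** *For any weights, there are a unit vector $\phi\in\mathbb R^d$ and vectors $z_i\in\mathbb R^d$, $i\in\mathbb Z$, such that for every $i$:*

*(a) $\|z_i\|\le1$ and $z_i'\phi=c$;*

*(b) the matrix $\sum_{k=i+1}^{i+d}z_kz_k'$ has eigenvalues $dp_1,\dots,dp_d$;*

*(c) the two lists*
$$(z_i,\ z_{i+1},\dots,z_{i+d-1},\ z_{i+d})\quad\text{and}\quad(-z_i,\ z_{i+d-1},\dots,z_{i+1},\ -z_{i+d})$$
*have the same Gram matrix.*

*Proof.* Let $\gamma(k)=\sum_jp_je^{\mathrm ik\omega_j}$. Since $\omega_{d+1-j}=2\pi-\omega_j$, the function $\gamma$ is real and even. Since $e^{\mathrm id\omega_j}=-1$,
$$\gamma(d-k)=-\gamma(k).\tag{13}$$
The $d\times d$ matrix $\Gamma=[\gamma(k-l)]$ has orthonormal eigenvectors $d^{-1/2}(e^{\mathrm ik\omega_j})_{k=1}^d$ and eigenvalues $dp_j>0$. Also $|\sum_{k=1}^de^{\mathrm ik\omega_j}|=1/\sin(\omega_j/2)$. Hence
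$$\mathbf 1'\Gamma^{-1}\mathbf 1=\sum_jg_j^2/p_j=c^{-2}.$$

Choose $z_1,\dots,z_d\in\mathbb R^d$ with Gram matrix $\Gamma$, and let $\phi=c\sum_k(\Gamma^{-1}\mathbf 1)_kz_k$. Then $\|\phi\|=1$ and $z_k'\phi=c$ for $k=1,\dots,d$.

The lists $(\phi,z_1,\dots,z_{d-1})$ and $(\phi,z_2,\dots,z_d)$ have the same Gram matrix. So there is an orthogonal matrix $U$ with $U\phi=\phi$ and $Uz_k=z_{k+1}$ for $1\le k<d$. Put $z_i=U^{i-1}z_1$ for all $i\in\mathbb Z$.

Then $z_i'\phi=c$ for all $i$, and $z_k'z_l=\gamma(k-l)$ whenever $|k-l|<d$. As $\gamma(0)\le1$, this proves (a) and (b). For (c), inner products among the inner vectors are preserved because $\gamma$ is even. Those between an end vector and an inner vector are preserved by (13). The inner product of the two end vectors is preserved because both change sign. ∎

The next lemma turns such a symmetry into a lower bound.

**Lemma 9.** *Let $w_1,\dots,w_{T+1}\in\mathbb R^d$ satisfy $w_t'\phi=c$. Let $\rho$ be a permutation of $\{1,\dots,T+1\}$ that fixes $T+1$, and let $\eta_t\in\{-1,1\}$ with $\eta_{T+1}=-1$. Suppose that the lists $(\eta_tw_{\rho(t)})_t$ and $(w_t)_t$ have the same Gram matrix. Let $K$ be the number of $t\le T$ with $\eta_t=-1$.*

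*Let $O$ be a uniformly distributed orthogonal matrix and let $s_t$ be fair random signs, all independent of each other and of the errors. For $0<\theta\le1$, put $x_t=s_tOw_t$ and $\delta=\theta O\phi$. If $f$ is unchanged when the sample is reordered by $\rho$, then*
$$E(f-x_{T+1}'\delta)^2\ge2\theta^2c^2\,\Phi\big(-\theta c\sqrt K/\sigma\big).$$
*For $K=0$ the bound is $\theta^2c^2$, and it also holds when $\sigma=0$.*

*Proof.* The responses are $y_t=\theta cs_t+\varepsilon_t$ and the target is $\theta cs_{T+1}$.

Choose an orthogonal matrix $H$ with $Hw_t=\eta_tw_{\rho(t)}$ for all $t$. Put $\tilde O=OH$, $\tilde s_t=\eta_ts_{\rho(t)}$ and $\tilde\varepsilon_t=\varepsilon_{\rho(t)}$. The reordered data and the target are
$$x_{\rho(t)}=\tilde s_t\tilde Ow_t,\qquad y_{\rho(t)}=\theta c\,\eta_t\tilde s_t+\tilde\varepsilon_t,\qquad x_{T+1}'\delta=-\theta c\,\tilde s_{T+1}.$$
The triple $(\tilde O,\tilde s,\tilde\varepsilon)$ has the same law as $(O,s,\varepsilon)$.

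Since $f$ is unchanged by the reordering, its mean squared error is therefore the same in a second experiment. In that experiment the predictors are still $s_tOw_t$, the responses are $\theta c\eta_ts_t+\varepsilon_t$, and the target is $-\theta cs_{T+1}$.

Given $(O,s)$, the two experiments have the same predictors and opposite targets. Their mean vectors for $(y_1,\dots,y_T)$ are at distance $2\theta c\sqrt K$, so (6) gives the result. If $K=0$, the two laws of the data coincide for every $\sigma\ge0$. ∎

**The stationary process.** Fix $d$, weights and an integer $L\ge1$, and put $n=2dL$. Let $z_i^+=z_i$ and $z_i^-=(2\phi\phi'-I)z_i$. Both sequences satisfy (a)-(c) of Lemma 8.

Each date is independently *marked* with probability $1/(4n)$, and each mark carries an independent fair label $\pm$. If there is no mark in $\{t-n+1,\dots,t\}$, let $w_t=\phi$. Otherwise, let $\tau$ be the latest such mark and let
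$$w_t=z^{\pm}_{\lfloor(t-\tau)/L\rfloor},$$
with the label of that mark. Thus a mark starts an episode of $2d$ *regimes* of $L$ dates each, which runs unless another mark interrupts it.

For a fixed orthogonal matrix $O$ and independent fair signs $s_t$, set
$$x_t=s_tOw_t,\qquad\delta=O\phi .$$
This process $P_O$ satisfies Assumption 1. It is serially uncorrelated and $n$-dependent. For $O=I$, its covariance matrix is
$$\Sigma=v\,\phi\phi'+\sum_{i=0}^{2d-1}v_i\big(z_i^+z_i^{+\prime}+z_i^-z_i^{-\prime}\big),\qquad v\ge\frac34,\quad0<v_i\le\frac1{16d}.\tag{14}$$
Since $z_i^++z_i^-=2c\phi$, the vector $\phi$ is an eigenvector of $\Sigma$ with eigenvalue at least $3/4$. This eigenvalue is the largest because $\operatorname{tr}\Sigma\le1$. By Lemma 8(b), $\Sigma$ is nonsingular.

For $j\ge0$ with $j+T<n$, let $\mathcal E_j$ be the event that date $1-j$ is marked and no later date up to $T+1$ is marked. These events are disjoint, and
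$$\Pr(\mathcal E_j)\ge\frac1{4n}\Big(1-\frac1{4n}\Big)^n\ge\frac3{16n}.\tag{15}$$
On $\mathcal E_j$, date $t\in\{1,\dots,T+1\}$ lies in regime $\lfloor(j+t-1)/L\rfloor$.

Below we bound the risk averaged over a uniformly distributed $O$. Any such bound also holds for the supremum over $O$.

**Proof of Theorem 2(i).** Take $L=1$, $d=T+1$ and the weights leading to (12). For $0\le j<d$, on $\mathcal E_j$ we have
$$(w_1,\dots,w_{T+1})=(z^\pm_j,\dots,z^\pm_{j+d-1}).$$
Apply Lemma 8(c) with $i=j-1$ and delete the first vector of each list. This shows that $(w_T,\dots,w_1,-w_{T+1})$ has the same Gram matrix as $(w_1,\dots,w_{T+1})$.

Conditionally on the marks, Lemma 9 therefore applies to any reversible forecast, with $K=0$ and $\theta=1$. By (15), the $d$ events have total probability at least $3/32$. The average risk is thus at least $3c^2/32$, and (12) completes the proof. ∎

**Proof of the lower bounds in Theorem 3 and Corollary 4.**

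*Step 1: a general bound.* Fix an integer $D$ with $1\le D\le T$, and let $L=\lceil T/D\rceil\le2T/D$. The difference
$$\lfloor(j+T)/L\rfloor-\lfloor j/L\rfloor$$
depends only on $j$ modulo $L$, and equals either $\lfloor T/L\rfloor$ or $\lceil T/L\rceil$. Let $d$ be a value that it takes for at least half of the residues. Then $1\le d\le D$ and $n=2dL\le4T$.

At least $dL/2=n/4$ integers $j\in[0,dL)$ give the difference $d$, and each of them satisfies $j+T<n$. By (15), the corresponding events $\mathcal E_j$ have total probability at least $3/64$.

On each of these events, date $1$ lies in some regime $i$ and date $T+1$ lies in regime $i+d$. The $d-1$ regimes between them are complete. Let $\rho$ reverse the dates of these inner regimes and fix all other dates. Let $\eta_t=-1$ on the dates of regimes $i$ and $i+d$, and $\eta_t=1$ elsewhere.

By Lemma 8(c), the Gram matrix condition of Lemma 9 holds, with $K\le2L\le4T/D$. Hence, for any weights with $c^2\le D/T$ and any order-blind $f$,
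$$\sup_O\mathcal R_T(f,P_O)\ge\frac3{32}\,\Phi(-2/\sigma)\,c^2.\tag{16}$$

*Step 2: Theorem 3.* Take $D=\lceil T^{1/b}\rceil$ and $p_j=\kappa\,(j^*)^{-b}$, where
$$\kappa=\min\Big\{10^{-b},\ \Big(2\sum_{k\ge1}k^{-b}\Big)^{-1}\Big\}.$$
These are weights, and the $i$-th largest is at most $\kappa(i/2)^{-b}$.

We check Assumption 2. By (14) and Lemma 8(b), $\Sigma$ is dominated by $\phi\phi'$ plus four matrices, each with eigenvalues $p_j/16$. Weyl's inequality gives
$$\lambda_{4i-2}(\Sigma)\le\kappa(i/2)^{-b}.$$
For $j\ge2$, take $i=\lfloor(j+2)/4\rfloor$, so that $4i-2\le j$ and $i\ge j/5$. Then $\lambda_j\le\kappa10^bj^{-b}\le j^{-b}$. Since $\lambda_1\le1$, every $P_O$ belongs to $\mathcal P_b$. This remains true if the weights are scaled down.

By (10) and (11), and because $b>1$,
$$c^{-2}\le\frac2\kappa\sum_{k=1}^Dk^{b-2}\le C_0D^{b-1}$$
for a constant $C_0\ge1$ that depends only on $b$. Scale the weights down so that $c^2=D^{1-b}/C_0$. Since $D^b\ge T$, we have $c^2\le D/T$. Since $D\le2T^{1/b}$, inequality (16) gives a lower bound of order $T^{-(b-1)/b}$.

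*Step 3: Corollary 4.* Take $D=\min(N,T)$. By (12), there are weights with
$$c^2=\min\{D/T,\ (2+\log T)^{-2}\}.$$
Embed $\mathbb R^d$ in $\mathbb R^N$ and apply (16). ∎

### A.4 Proof of Proposition 5

*Construction.* Let $T_1<T_2<\dots$ be integers, and put $d_k=T_k+1$ and $n_k=2d_k$. Choose each $T_k$ so large that
$$\frac3{64}\,8^{-k}n_k^{-\nu}(2+\log d_k)^{-2}\ge T_k^{-\nu}(\log T_k)^{-3}.\tag{17}$$
Take mutually orthogonal subspaces of $\ell^2$ with dimensions $d_k$. In the $k$-th subspace, let $\phi^{(k)}$, $z_i^{(k)}$ and $c_k$ be given by Lemma 8 with the weights leading to (12). Let $O_k$ be an orthogonal map of that subspace, to be chosen below.

Independently across dates and types, each date receives a mark of type $k$ with probability $q_k=2^{-k-2}n_k^{-1-\nu}$. A mark of type $k$ at date $\tau$ is *active* at dates $\tau,\dots,\tau+n_k-1$. Since $\sum_kq_kn_k\le1/4$, almost surely only finitely many marks are active at each date.

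If no mark is active at date $t$, put $x_t=0$. Otherwise, let $k$ be the highest active type and $\tau$ the date of its latest active mark, and put
$$x_t=s_tO_kz^{(k)}_{t-\tau},$$
where the $s_t$ are independent fair signs. With $\delta=\sum_k2^{-k}O_k\phi^{(k)}$, Assumption 1 holds.

*Mixing.* Replace the marks at dates $t\le0$ by an independent copy. For $m\ge1$, this produces a copy of $(x_t)_{t\ge m}$ that is independent of $(x_t)_{t\le0}$. It agrees with the original unless one of the two sets of marks contains a mark that is still active at date $m$. By the coupling inequality,
$$\beta_x(m)\le2\sum_{k:\,n_k>m}q_kn_k\le m^{-\nu}\sum_{k:\,n_k>m}2^{-k}=o(m^{-\nu}).$$

*Risk.* Let $T=T_k$ and consider the following two independent events.

- The latest mark of type $k$ up to date $T+1$ is at a date $1-j$ with $0\le j<d_k$. As in (15), this has probability at least $3d_kq_k/4$.
- No mark of higher type is active at any of the dates $1,\dots,T+1$. This has probability at least $1-2\sum_{l>k}q_ln_l\ge1/2$.

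Their intersection has probability at least $(3/64)2^{-k}n_k^{-\nu}$. On it, the sample and the target involve $O_k$ but no other $O_l$. As in the proof of Theorem 2(i), Lemma 9 applies with $K=0$, now with $\theta=2^{-k}$.

Averaged over a uniformly distributed $O_k$, the contribution of this event to the risk of $f_T$ is therefore at least
$$\frac3{64}\,8^{-k}n_k^{-\nu}c_k^2 .$$
For each $k$ separately, fix an $O_k$ for which the contribution is at least this large. By (12) and (17), the lower bound then holds at every $T_k$.

Finally, the derivation of (7) involves only the finite-dimensional span of the sample, so it is valid in $\ell^2$. Since $\log\det(I+A_{T+1}/a)\le T/a$, taking $a=\sqrt T$ gives the bound for WAR. ∎
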